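# A short proof that robust lot-sizing with two lead-time scenarios is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Uncertain lead time; Minmax; Discrete scenarios; Complexity

## Abstract

We study the minmax robust uncapacitated lot-sizing problem (RULS) of Hnaien and Afsar (2017), in which lead times depend on the order period and on a scenario, and orders may overtake one another. Their main theorem states that RULS is NP-hard with two scenarios. We prove this by a direct reduction whose correctness rests on one counting inequality. The same reduction gives NP-hardness in the strong sense, even when every setup cost is 1, every production cost is 0 and every holding cost is 3.

## 1. Introduction

In single-item lot-sizing, orders are chosen over a finite horizon so as to meet a known demand at minimum setup, production and holding cost. The deterministic uncapacitated problem is polynomially solvable (Wagner and Whitin, 1958). It becomes NP-hard when time-dependent capacities are added (Florian et al., 1980).

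Uncertain lead times are another source of difficulty. Thorsen and Yao (2017) and Thevenin et al. (2022) develop robust methods for budgeted uncertainty sets. Guillaume et al. (2026) also work with budgets. They prove hardness for a criterion combining best and worst cases and, by a reduction from Partition, for finding a best scenario when orders may cross. The hardness of their minmax problem is inherited from the capacity constraints, so these results do not cover the uncapacitated problem with two scenarios.

That problem was introduced by Hnaien and Afsar (2017), whose Theorem 1 states that it is NP-hard. Their argument, the only earlier one we know, relates plans of cost zero to 3-dimensional matchings. The existence of a plan of cost zero can, however, be decided by linear programming, so that argument does not establish hardness as it stands (see Remark 1).

This note gives a short and complete proof of their theorem. It uses no auxiliary lemma, no large penalty and no structural property of optimal plans. It also yields strong NP-hardness with stationary costs.

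Two ingredients come from earlier work. Describing an order by its two possible delivery dates, and using holding costs to force just-in-time delivery, is due to Hnaien and Afsar (2017). Assigning items to bins on a budget of one fixed charge per item is the device used by Angulo and Van Vyve (2017, Proposition 2) for the fixed-charge transportation problem. We add a pair of mirror-image orders for each item and bin, which lets a single demand sequence serve both scenarios.

## 2. Formulation and complexity of RULS without lost sales

### 2.1. The aggregate formulation

We keep the model and notation of Hnaien and Afsar (2017).

**Parameters:**

| Symbol | Meaning |
|---|---|
| $T$ | length of the horizon |
| $\Omega$ | finite set of scenarios |
| $d_t$ | demand of period $t$ |
| $s_t,\ c_t,\ h_t$ | nonnegative setup, unit production and unit holding costs of period $t$ |
| $L_t^\omega$ | nonnegative integer lead time of an order placed in period $t$, under scenario $\omega$ |

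**Variables:** $Z_t$ is the quantity ordered in period $t$, and $Y_t$ indicates a setup. Both are fixed before the scenario is known. Under scenario $\omega$, $X_t^\omega$ is the quantity received in period $t$, and $I_t^\omega$ is the stock at the end of that period.

With $I_0^\omega=0$ and a constant $M\ge\sum_t d_t$, the problem is

$$\min\ \sum_{t=1}^T (s_tY_t+c_tZ_t)+\max_{\omega\in\Omega}\sum_{t=1}^T h_tI_t^\omega \tag{1}$$

subject to

$$I_{t-1}^\omega+X_t^\omega=d_t+I_t^\omega,\qquad I_t^\omega\ge 0\qquad\forall\,t,\ \forall\,\omega, \tag{2}$$

$$X_t^\omega=\sum_{\tau:\ \tau+L_\tau^\omega=t}Z_\tau\qquad\forall\,t,\ \forall\,\omega, \tag{3}$$

$$0\le Z_t\le MY_t,\qquad Y_t\in\{0,1\}\qquad\forall\,t. \tag{4}$$

A *plan* is a feasible solution of (2)–(4). Its *orders* are the periods $t$ with $Z_t>0$.

### 2.2. The complexity of RULS

We reduce from the following problem.

> Given positive integers $a_1,\dots,a_n$, $B$ and $m\le n$ with $\sum_i a_i=mB$, can the $n$ items be assigned to $m$ bins so that the sizes $a_i$ in each bin add up to $B$?

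For $m=2$ this is Partition, which is NP-complete (Karp, 1972). For $n=3m$ and $B/4<a_i<B/2$ it is 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). Partition suffices for NP-hardness, and 3-Partition is needed only for the word "strongly".

**Theorem 1.** *RULS is strongly NP-hard, even if $|\Omega|=2$ and $s_t=1$, $c_t=0$, $h_t=3$ for all $t$.*

**Proof.** The horizon consists of three consecutive blocks:

- $2nm$ periods without demand, named $u_{ij}$ and $v_{ij}$ for $1\le i\le n$ and $1\le j\le m$;
- $n$ *item periods* $p_1,\dots,p_n$, with demands $a_1,\dots,a_n$;
- $m$ *bin periods* $q_1,\dots,q_m$, each with demand $B$.

The costs are those of the statement, and the lead times are set to give the following delivery dates.

| Order placed in | Received under scenario 1 in | Received under scenario 2 in |
|---|---|---|
| $u_{ij}$ | $p_i$ | $q_j$ |
| $v_{ij}$ | $q_j$ | $p_i$ |
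| any later period | $q_m$ | $q_m$ |

The construction takes polynomial time, and all its numbers are polynomially bounded in $n$ and $B$. We show that the required assignment exists if and only if some plan costs at most $2n$.

1. Suppose that the assignment exists. For each item $i$, with bin $j$, order $a_i$ units in $u_{ij}$ and $a_i$ units in $v_{ij}$. Under either scenario, each $p_i$ receives $a_i$ and each $q_j$ receives $B$. No stock is held, so the cost is $2n$.

2. Suppose that a plan costs at most $2n$. Let $k$ be the largest number, over the two scenarios, of item periods that receive nothing. No order reaches an item period under both scenarios, so at least $2(n-k)$ orders are placed. An item period that receives nothing needs at least one unit in stock at the end of the preceding period, so some scenario has holding cost at least $3k$. Hence
$$2n\ \ge\ 2(n-k)+3k\ =\ 2n+k,$$
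and $k=0$.

   Thus, for each $i$, the plan contains some order $u_{ij}$ and some order $v_{ij'}$. These $2n$ orders use up the budget, so there is no other order and no stock under either scenario. Assign item $i$ to the bin $j$ for which $u_{ij}$ is ordered. Under scenario 1 this order alone supplies $p_i$, so its quantity is $a_i$. Under scenario 2, period $q_j$ therefore receives the total size of the items assigned to bin $j$. As no stock is held, this total is $B$. ∎

**Remark 1.** A positive cost threshold cannot be avoided. A plan of cost zero exists exactly when (2)–(4) is feasible after the following variables are fixed:

- $Y_t=0$ if $s_t>0$, and $Y_t=1$ otherwise;
- $Z_t=0$ if $c_t>0$;
- $I_t^\omega=0$ for all $\omega$ if $h_t>0$.

What remains is a linear system. So, unless P = NP, no NP-complete problem reduces in polynomial time to the existence of a plan of cost zero, which is the question used by Hnaien and Afsar (2017). In their construction each order period belongs to only one triple, and the 3-dimensional matching instances that arise are bipartite matching instances.

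## 3. The capacitated and lost-sales cases

In the capacitated case we add the constraints $Z_t\le Capa_t$. For lost sales we use the following model. A variable $U_t^\omega\in[0,d_t]$ is added to the left side of the balance equation in (2), and a penalty $\sum_t r_tU_t^\omega$ is added inside the maximum in (1).

**Corollary 1.** *With two scenarios and stationary costs, the problem remains strongly NP-hard with a constant capacity, with lost sales as modelled above, or with both.*

**Proof.** Use the same instance, with $Capa_t=B$ and $r_t=3$ where relevant. The plan of step 1 respects the capacity and loses no sales. In step 2, an item period that receives nothing needs preceding stock and lost sales totalling at least one unit, which again costs at least 3. Hence $k=0$ as before. The $2n$ setups then leave no budget for stock or lost sales, and the argument ends in the same way. ∎

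## 4. Conclusion

Two lead-time scenarios make uncapacitated lot-sizing strongly NP-hard, even with stationary costs. One scenario fixes the quantity of an order, and the other checks that these quantities fill the bins. In particular, the problem has no pseudo-polynomial algorithm unless P = NP. The reduction uses long lead times and crossing orders, as the model allows, and makes no claim about instances in which either is excluded.
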